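\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{W^{1,1}_{\mathrm{loc}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.}

\title{Distributional Characterization of Quasi-Concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a continuous function of class $\W$ on an open and convex subset of $\R^n$, with $\nabla f\neq 0$ almost everywhere. We prove that $f$ is quasi-concave if and only if an explicit symmetric matrix of distributions, formed from the direction field $\nabla f/|\nabla f|$, has nonpositive trace on every plane. No regularity of this field is required. When it is continuously differentiable, the condition reduces to that of Hosoya (2022). We also treat arbitrary critical sets, both for $C^1$ functions on Banach spaces and for functions whose gradient is proportional to a Sobolev vector field. There, the differential condition holds exactly when all connected components of the strict upper level sets are convex.
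\end{abstract}

\section{Introduction}
The second-order test for concavity needs no smoothness: a continuous function on an open and convex subset of $\R^n$ is concave exactly when its distributional Hessian is negative semi-definite (see Dudley (1977)). One would like a similar test for quasi-concavity. It cannot consist of inequalities that are linear in the function, because a sum of quasi-concave functions need not be quasi-concave.

For a $C^2$ function without critical points, quasi-concavity is equivalent to negative semi-definiteness of the Hessian on the tangent spaces of the level sets; see Crouzeix (1980), Crouzeix and Ferland (1982), and Otani (1983). Hosoya (2022) extended this to $C^1$ functions on a Banach space such that
\begin{equation}\label{VEC}
Df(x)=\lambda(x)g(x),
\end{equation}
with $\lambda$ positive and continuous and $g$ of class $C^1$. He called such functions $C^1_*$. His Theorem 1 states that, if $Df$ never vanishes, then $f$ is quasi-concave if and only if, at every $x$,
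\begin{equation}\label{H}
\langle w,g(x)\rangle=0\ \Longrightarrow\ \langle w,Dg(x)w\rangle\le 0.
\end{equation}
In finite dimensions, Hosoya (2026) obtained necessary and sufficient conditions when $g$ is locally Lipschitz and nowhere zero.

Our aim is to remove the regularity assumption on $g$ altogether, and to find out what remains true when critical points are present. We obtain three results. First, we rewrite (\ref{H}) in divergence form, so that it makes sense for a merely measurable direction field. We prove that this form characterizes quasi-concavity among all continuous $\W$ functions whose gradient is nonzero almost everywhere (Theorem 1). This is the main result. Second, if $g$ is a Sobolev field, which may vanish on an arbitrary set, and $\lambda,1/\lambda$ are locally bounded, then (\ref{H}) holds almost everywhere if and only if every connected component of every set $\{f>c\}$ is convex (Theorem 2). Third, we characterize the latter property for all $C^1$ functions on a Banach space (Theorem 3). Corollary 2 identifies the only way in which it can fall short of quasi-concavity, and Hosoya's theorem follows as a special case.

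Several other nonsmooth approaches are known. Crouzeix and Ferland (1996) studied conditions of type (\ref{H}) for differentiable vector fields, and Jeyakumar, Luc and Schaible (1998) did so for continuous fields, using approximate Jacobians. Khanh and Phat (2018) gave necessary conditions and sufficient conditions for $C^{1,1}$ functions. Barron, Goebel and Jensen (2013) interpreted the classical inequality in the viscosity sense for semicontinuous functions on $\R^n$, and obtained sufficiency under a strict inequality or the exclusion of local extrema. Their test serves as an intermediate step for us. These criteria are all pointwise. Harvey and Lawson (2013) related viscosity and distributional inequalities, but for convex differential constraints, and ours is not convex. We know of no earlier distributional criterion of the form given in Theorem 1.

The proofs borrow some ideas from other subjects. Divergences of cubic polynomials of a unit vector field were used for the planar eikonal equation by Jin and Kohn (2000). Directional derivatives of $\sgn(g\cdot e)$ occur in the kinetic formulation of that equation; see Jabin and Perthame (2001) and Bochard and Ignat (2017). The necessity part of Theorem 1 is a functional version of the classical fact that intersecting with a convex set does not increase perimeter. The passage from a weak inequality to a viscosity inequality follows the usual comparison argument, as in Juutinen, Lindqvist and Manfredi (2001). Detecting non-convexity with a quadric is also classical; see Section 2.1 of H\"ormander (1994).

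Subsection 2.1 fixes the notation, and Subsection 2.2 contains the theorems and their proofs. Examples and comments on the hypotheses are collected in Section 3.

\section{Main Results}

\subsection{Preliminaries}
Throughout, $X$ is a Banach space of dimension at least two, and $U\subset X$ is nonempty, open and convex. When $X=\R^n$, we write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm. We put $a^+=\max\{a,0\}$ and $\sgn 0=0$.

For a continuous $f:U\to\R$, define the continuous function
\[m(x,y)=\min\{f(z)\,|\,z\in[x,y]\},\]
where $[x,y]$ is the segment joining $x$ and $y$. We call $(x,y)$ a {\bf valley} if $m(x,y)<\min\{f(x),f(y)\}$. Thus, $f$ is {\bf quasi-concave} if and only if it has no valley. A valley is {\bf flat} if $m(x+h,y+h)=m(x,y)$ for all sufficiently small $h\in X$. In that case, each minimizer $z$ of $f$ on $[x,y]$ is a local minimizer of $f$ in $U$, because $z+h\in[x+h,y+h]$. We say that $f$ is {\bf componentwise quasi-concave} if, for each $c\in\R$, every connected component of $\{f>c\}$ is convex.

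Now let $X=\R^n$. The space $\W$ consists of the locally integrable functions on $U$ with locally integrable weak first derivatives. It contains all locally Lipschitz functions. We use the following standard facts; see Evans and Gariepy (2015). If $u\in\W$, then $\nabla u=0$ almost everywhere (a.e.) on each level set of $u$, and $u^+\in\W$ with $\nabla u^+=1_{\{u>0\}}\nabla u$. If a vector field $g$ is in $\W$, then so is $|g|$, and the chain rule holds for $\Phi(g)$ whenever $\Phi$ is $C^1$ with bounded derivative. The restriction of a $\W$ function to almost every translate of a given line or plane is again $\W$, and its derivatives are obtained by restriction. In particular, a continuous $\W$ function is locally absolutely continuous on almost every line with a given direction. We also use the fact that almost every point is a Lebesgue point of a Bochner integrable function on an interval; see Chapter II of Diestel and Uhl (1977).

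Let $\mathcal{D}_+(U)$ be the set of nonnegative smooth functions with compact support in $U$. For a bounded measurable vector field $Z$, the inequality $\dv Z\le 0$ {\bf in the sense of distributions} means that
\[\int Z\cdot\nabla\psi\,dx\ge 0\quad\mbox{for all }\psi\in\mathcal{D}_+(U).\]
By partitions of unity, this property is local. By mollification, it extends to all nonnegative $\psi\in\W$ with compact support in $U$.

\subsection{Results}
Let $U\subset\R^n$, and let $\nu:U\to\R^n$ be measurable with $|\nu|=1$ a.e. We define a symmetric matrix $T=T[\nu]$ of distributions by
\begin{equation}\label{T}
T_{ij}=\partial_i\nu_j+\partial_j\nu_i-\dv(\nu_i\nu_j\nu)+\frac12\delta_{ij}\dv\nu.
\end{equation}
Each term is a derivative of a bounded function, so no regularity of $\nu$ is needed.

\head{Theorem 1} Let $U\subset\R^n$ be open and convex, where $n\ge2$. Let $f\in\W$ be continuous with $\nabla f\neq0$ a.e., and put $\nu=\nabla f/|\nabla f|$ and $T=T[\nu]$. The statements below are equivalent.
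\begin{enumerate}[1)]
\item $f$ is quasi-concave on $U$.
\item For every orthonormal pair $u,v\in\R^n$, we have $u^TTu+v^TTv\le0$ in the sense of distributions.
\end{enumerate}
For $n=2$, statement 2) reads $\dv\nu\le0$.

\head{Proof} The argument rests on two lemmas.

\head{Lemma 1} For a continuous function $f$ on $U\subset X$, statements (a)--(c) are equivalent. If $X=\R^n$, they are also equivalent to (d).
\begin{enumerate}[(a)]
\item $f$ is componentwise quasi-concave.
\item $m(x_1,x_2)\ge\min\{m(x_0,x_1),m(x_0,x_2)\}$ for all $x_0,x_1,x_2\in U$.
\item Every valley of $f$ is flat.
\item If $G$ is $C^2$ near $z\in U$, $\nabla G(z)\ne0$, and $f-G$ has a local minimum at $z$, then $w^TD^2G(z)w\le0$ whenever $w\cdot\nabla G(z)=0$.
\end{enumerate}
In particular, by (b), property (a) is inherited by restrictions to open convex subsets, and it holds if and only if it holds on every plane section of $U$.

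\head{Proof of Lemma 1} Assume (a). If $c$ is less than the right-hand side in (b), then $x_1$ and $x_2$ lie in one component of $\{f>c\}$, so $m(x_1,x_2)>c$. This gives (b). Conversely, under (b), the relation $m(x,y)>c$ is an equivalence relation on $\{f>c\}$. Its classes are open and convex, so they are the components, and (a) follows.

Assume (b), and let $(x,y)$ be a valley with $c=m(x,y)$. For small $h$, both $m(x,x+h)$ and $m(y,y+h)$ exceed $c$. Repeated use of (b) gives
\begin{align*}
m(x+h,y+h)&\ge\min\{m(x+h,x),c,m(y,y+h)\}=c,\\
c&\ge\min\{m(x,x+h),m(x+h,y+h),m(y+h,y)\}.
\end{align*}
Hence $m(x+h,y+h)=c$, which proves (c).

Let $X=\R^n$, and suppose that (d) fails for $z,G,w$. We may assume that $G(z)=f(z)$. Put $p=\nabla G(z)$, and take an open ball $B$ around $z$ on which $f\ge G$ and $\nabla G\cdot p>0$. For small $r>0$, we have $z\pm rw\in B$ and $G(z+tw)>G(z)$ for $0<|t|\le r$. Thus $(z-rw,z+rw)$ is a valley with minimum $f(z)$. For small $s>0$ and $|t|\le r$,
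\[f(z+tw+sp)\ge G(z+tw+sp)>G(z+tw)\ge f(z),\]
so this valley is not flat. Hence (c) implies (d).

Still in $\R^n$, suppose that (b) fails for $x_0,x_1,x_2$, and put $c=m(x_1,x_2)$. These points are not collinear, since otherwise $[x_1,x_2]\subset[x_0,x_1]\cup[x_0,x_2]$. Both (b) and (d) are affinely invariant, so we may use coordinates $(s,t,y)\in\R\times\R\times\R^{n-2}$ in which $x_0=(0,1,0)$, $x_1=(-1,0,0)$ and $x_2=(1,0,0)$. The variable $y$ is absent if $n=2$. For small $r\in(0,1)$, the compact set
\[K=\{(s,t,y)\,|\,-r\le t\le1-|s|,\ |y|\le r\}\]
lies in $U$, and $f>c$ on the part of $K$ where $t=1-|s|$. The polynomial
\[q=t+rs^2/4-3|y|^2/r^2\]
is negative on the parts of $K$ where $t=-r$ or $|y|=r$. So $f>c$ on $\partial K\cap\{q\ge0\}$. By compactness, there is $\delta>0$ such that $f\ge c+2\delta$ on $\partial K\cap\{q\ge-\delta\}$. Choose $k>0$ with $c+2\delta-\delta e^{k\delta}<\min_Kf$, and set
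\[G=c+2\delta-\delta e^{-kq}.\]
Then $G<f$ on $\partial K$. At a point of $[x_1,x_2]$ where $f=c$, we have $q\ge0$, and hence $G>f$. Thus $f-G$ attains its minimum over $K$ at an interior point $z=(s,t,y)$. The vector $w=(1,-rs/2,0)$ is orthogonal to $\nabla G(z)\neq0$, and
\[w^TD^2G(z)w=k\delta e^{-kq(z)}r/2>0.\]
So (d) fails, and we have shown that (d) implies (b).

Finally, in a general $X$, property (c) passes to the section by a plane through $x_0,x_1,x_2$. It therefore implies (b) by the case $n=2$. $\blacksquare$

\head{Lemma 2} Let $Q=uu^T+vv^T$, where $u,v$ are orthonormal, and define
\[\phi_Q(p)=|p|+\frac{|Qp|^2}{|p|}\quad(p\ne0),\qquad\phi_Q(0)=0.\]
Then $\phi_Q$ is convex, and for every measurable unit field $\nu$,
\begin{equation}\label{TQ}
u^TT[\nu]u+v^TT[\nu]v=\dv\big(\nabla\phi_Q(\nu)\big).
\end{equation}
Moreover, if $p,w$ are orthonormal and $Q=pp^T+ww^T$, then $D^2\phi_Q(p)=2ww^T$.

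\head{Proof of Lemma 2} Let $|p|=1$. We have $\nabla\phi_Q(p)=p+2Qp-|Qp|^2p$, and (\ref{TQ}) follows from (\ref{T}) and $\tr Q=2$. Since $\phi_Q$ is homogeneous of degree one, $D^2\phi_Q(p)p=0$. For $\xi\cdot p=0$, expanding $\phi_Q(p+t\xi)$ to second order gives
\[\xi^TD^2\phi_Q(p)\xi=(1-|Qp|^2)|\xi|^2+2|Q\xi|^2\ge0.\]
Thus $\phi_Q$ is convex on each line that misses the origin, and by continuity on $\R^n$. If $Q=pp^T+ww^T$, the last expression equals $2(w\cdot\xi)^2$. $\blacksquare$

\vspace{12pt}
If $n=2$, then $\phi_Q(p)=2|p|$, which gives the last sentence of the theorem. In general, $\phi=\phi_Q$ is Lipschitz, $\nabla\phi$ is homogeneous of degree zero, and
\begin{equation}\label{SUB}
\nabla\phi(p)\cdot p=\phi(p)\ge|p|,\qquad\nabla\phi(p)\cdot\xi\le\phi(\xi)\qquad(p\neq0,\ \xi\in\R^n).
\end{equation}
By (\ref{TQ}), statement 2) says that
\begin{equation}\label{WEAK}
\int\nabla\phi_Q(\nabla f)\cdot\nabla\psi\,dx\ge0\quad\mbox{for all $Q$ and all }\psi\in\mathcal{D}_+(U).
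\end{equation}

\vspace{6pt}\noindent{\it Step 1: 1) implies 2).} Fix $\phi=\phi_Q$ and $\psi\in\mathcal{D}_+(U)$. Take a bounded, open and convex set $V$ that contains the support of $\psi$ and satisfies $\bar V\subset U$. Put $\mathcal{E}(h)=\int_V\phi(\nabla h)\,dx$. We claim that
\begin{equation}\label{MIN}
\mathcal{E}(f)\le\mathcal{E}(f+\psi).
\end{equation}

Let $x_0\in V$ and $c>f(x_0)$. The set $\{x\in\bar V\,|\,f(x)\ge c\}$ is compact and convex, possibly empty, and does not contain $x_0$. By strict separation and scaling, there is $p\ne0$ such that $p\cdot(x-x_0)\ge\max_{\bar V}f-c$ on this set. Then
\[\ell(x)=c+(p\cdot(x-x_0))^+\]
satisfies $\ell\ge f$ on $V$ and $\ell(x_0)=c$. So $f$ is the infimum on $V$ of functions of this form. By the Lindel\"of property, applied to the open sets $\{(x,a)\in V\times\R\,|\,\ell(x)<a\}$, it is the infimum of a sequence $\ell_1,\ell_2,\ldots$ of them. Let $p_k$ be the vector belonging to $\ell_k$.

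Define $f_0=f+\psi$, $f_k=\min\{f_{k-1},\ell_k\}$ and $d_k=f_{k-1}-f_k$. Since $0\le d_k\le\psi$, the function $d_k$ has compact support in $V$. Almost everywhere on $\{d_k>0\}$, we have $\nabla f_k=\nabla\ell_k\in\{0,p_k\}$. Almost everywhere on $\{d_k=0\}$, we have $\nabla d_k=0$. Hence (\ref{SUB}) gives
\[\phi(\nabla f_{k-1})-\phi(\nabla f_k)\ge\nabla\phi(p_k)\cdot\nabla d_k\quad\mbox{a.e. in }V.\]
The right-hand side has integral zero, so $\mathcal{E}(f_k)\le\mathcal{E}(f_0)$ for all $k$. Also, $f_k\to f$ in $L^1(V)$. If $K\subset V$ is compact and $\omega$ is a mollifier with sufficiently small support, Jensen's inequality yields
\[\int_K\phi(\nabla(f*\omega))\,dx=\lim_{k\to\infty}\int_K\phi(\nabla(f_k*\omega))\,dx\le\mathcal{E}(f_0).\]
Shrinking the support of $\omega$ and then letting $K$ exhaust $V$, we obtain (\ref{MIN}).

Now replace $\psi$ by $t\psi$ in (\ref{MIN}), subtract $\mathcal{E}(f)$, divide by $t$, and let $t\downarrow0$. Since $\nabla f\ne0$ a.e., dominated convergence gives (\ref{WEAK}).

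\vspace{6pt}\noindent{\it Step 2: under 2), every valley is flat.} We verify (d) of Lemma 1. Suppose that it fails for $z,G$ and a unit vector $w$. After adding a constant to $G$ and subtracting $|x-z|^4$, we have $G(z)=f(z)$ and $G<f$ on a punctured neighborhood of $z$. Let $p=\nabla G(z)/|\nabla G(z)|$, $Q=pp^T+ww^T$ and $\phi=\phi_Q$. By Lemma 2,
\[\dv\big(\nabla\phi(\nabla G)\big)(z)=\frac{2w^TD^2G(z)w}{|\nabla G(z)|}>0.\]
Choose a small closed ball $B\subset U$ around $z$ on which $\nabla G\neq0$ and this divergence is positive, and choose $0<\delta<\min_{\partial B}(f-G)$. Let $\psi=(G+\delta-f)^+$ in $B$ and $\psi=0$ elsewhere. Then $\psi$ is a continuous $\W$ function with compact support in the interior of $B$, and $\psi(z)>0$. Integration by parts gives $\int_B\nabla\phi(\nabla G)\cdot\nabla\psi\,dx<0$. Subtracting (\ref{WEAK}), we find
\[\int_{\{\psi>0\}}\big(\nabla\phi(\nabla G)-\nabla\phi(\nabla f)\big)\cdot(\nabla G-\nabla f)\,dx<0.\]
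This is impossible, because $\phi$ is convex.

\vspace{6pt}\noindent{\it Step 3: under 2), there is no valley.} Suppose that $(x,y)$ is a valley, and put $c=m(x,y)$. By Step 2, there are $r,\varepsilon_0>0$ such that $m(x+h,y+h)=c$ and $f(x+h)>c+\varepsilon_0$ for $|h|<2r$. Let $V\subset U$ be the open $2r$-neighborhood of $[x,y]$, so that $f\ge c$ on $V$. Take $\eta\in\mathcal{D}_+(V)$ equal to $1$ on the $r$-neighborhood of $[x,y]$. For $0<\varepsilon<\varepsilon_0$, define on $V$
\[\chi_\varepsilon=\big(1-(f-c)/\varepsilon\big)^+.\]
Then $0\le\chi_\varepsilon\le1$ and $\nabla\chi_\varepsilon=-|\nabla\chi_\varepsilon|\nu$ a.e. Apply (\ref{WEAK}) to $\psi=\eta\chi_\varepsilon$, with any fixed $Q$. By (\ref{SUB}),
\[\int_V\eta|\nabla\chi_\varepsilon|\,dx\le\int_V\chi_\varepsilon\nabla\phi_Q(\nu)\cdot\nabla\eta\,dx.\]
The set $\{f=c\}$ is null, because $\nabla f\neq0$ a.e. So $\chi_\varepsilon\to0$ a.e., and the right-hand side tends to $0$ as $\varepsilon\downarrow0$. However, $\chi_\varepsilon$ takes both values $0$ and $1$ on each segment $[x+h,y+h]$ with $h\cdot(y-x)=0$ and $|h|<r$, and it is absolutely continuous on almost all of them. By Fubini's theorem, the left-hand side is at least the volume of an $(n-1)$-dimensional ball of radius $r$. This contradiction shows that 2) implies 1). $\blacksquare$

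\vspace{12pt}
For a weakly differentiable direction field, Theorem 1 takes the classical form.

\head{Corollary 1} In Theorem 1, assume also that $\nu\in\W$. Then $f$ is quasi-concave if and only if, for a.e. $x$, we have $w^TD\nu(x)w\le0$ for all $w$ orthogonal to $\nu(x)$.

\head{Proof} By the chain rule, the distribution (\ref{TQ}) is the function $\tr(D^2\phi_Q(\nu)D\nu)$. The matrix $D^2\phi_Q(\nu)$ is positive semi-definite and annihilates $\nu$, so it is a sum of matrices $ww^T$ with $w\cdot\nu=0$. Hence the stated condition implies 2). Conversely, under 2), outside one null set this function is nonpositive for a countable dense set of projections $Q$, and so for all $Q$. At such a point $x$, take $Q=\nu(x)\nu(x)^T+ww^T$, where $w$ is a unit vector orthogonal to $\nu(x)$, and apply Lemma 2. $\blacksquare$

\vspace{12pt}
If $\nu=g/|g|$, where $g\in\W$ and $|g|$ is locally bounded away from zero, then $\nu\in\W$ and $w^TD\nu\,w=w^TDg\,w/|g|$ for $w\cdot g=0$. The condition in Corollary 1 is then (\ref{H}) almost everywhere. This covers nowhere vanishing fields that are $C^1$ or locally Lipschitz.

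We next let $g$ vanish on an arbitrary set. We say that $f$ is $W^{1,1}_*$ if $f\in\W$ is continuous and $\nabla f=\lambda g$ a.e., where $g\in\W$ and $\lambda$ is a positive measurable function such that $\lambda$ and $1/\lambda$ are locally bounded. This class contains the $C^1_*$ functions on $U\subset\R^n$ and all continuous functions in $W^{2,1}_{\mathrm{loc}}$.

\head{Theorem 2} Let $U\subset\R^n$ be open and convex, where $n\ge2$, and let $f$ be $W^{1,1}_*$ with $g$ as above. The statements below are equivalent.
\begin{enumerate}[1)]
\item $f$ is componentwise quasi-concave.
\item For a.e. $x\in U$, we have $w^TDg(x)w\le0$ for all $w$ with $w\cdot g(x)=0$.
\end{enumerate}

\head{Proof} We begin with $n=2$. Put $\rho=|g|$. For a unit vector $e$, consider the condition
\begin{equation}\label{KIN}
\int\sgn(g\cdot e)\,e\cdot\nabla(\rho\psi)\,dx\ge0\quad\mbox{for all }\psi\in\mathcal{D}_+(U).
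\end{equation}

\head{Lemma 3} Let $n=2$. If (\ref{KIN}) holds, then every valley parallel to $e$ is flat. The converse is true if the set $\{g\ne0,\ g\cdot e=0\}$ is null.

\head{Proof of Lemma 3} Use orthonormal coordinates $(s,t)$ with $e=(0,1)$. Let $I\times J\subset U$ be a compact rectangle, and let $1/\Lambda\le\lambda\le\Lambda$ on it. For a.e. $s\in I$, the function $g(s,\cdot)$ has an absolutely continuous version $g^s=(g^s_1,g^s_2)$. Because $W^{1,1}(J)$ embeds in $C(J)$, the map $s\mapsto g^s$ is Bochner integrable with values in $C(J;\R^2)$. Call an interior point $s$ of $I$ {\bf good} if it is a Lebesgue point of this map and $f(s,\cdot)$ is absolutely continuous with derivative $\lambda(s,\cdot)g_2^s$. Almost every $s$ is good. Write $\sigma^s=\sgn g^s_2$.

Put $k_-(a)=\min\{\Lambda a,a/\Lambda\}$ and $k_+(a)=\max\{\Lambda a,a/\Lambda\}$. For $s<s'$ in $I$,
\begin{equation}\label{DINI}
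\int_s^{s'}k_-(g_1^r(t))\,dr\le f(s',t)-f(s,t)\le\int_s^{s'}k_+(g_1^r(t))\,dr
\end{equation}
holds for a.e. $t\in J$. All three terms are continuous in $t$, by dominated convergence, so (\ref{DINI}) holds for every $t\in J$. Since $k_\pm$ are Lipschitz, this has two consequences.
\begin{enumerate}[(i)]
\item The function $M(s)=\min_{t\in J}f(s,t)$ is absolutely continuous, because $|M(s')-M(s)|\le\Lambda\int_s^{s'}\|g^r\|_\infty\,dr$.
\item For good $s$ and every $t\in J$, all Dini derivatives of $f(\cdot,t)$ at $s$ lie between $k_-(g_1^s(t))$ and $k_+(g_1^s(t))$.
\end{enumerate}

Assume (\ref{KIN}), and let $((s_0,a),(s_0,b))$ be a valley, where $a<b$. Take $J=[a,b]$, and an interval $I$ around $s_0$ so small that $M(s)<\min\{f(s,a),f(s,b)\}$ on $I$. In (\ref{KIN}), use $\psi=\alpha(s)\beta(t)$, where $\beta$ runs through a countable set of test functions that is dense in the nonnegative cone of $W^{1,1}_0(J)$. It follows that, for a.e. $s$,
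\[\int_J\sigma^s\,(|g^s|\beta)'\,dt\ge0\quad\mbox{for all nonnegative }\beta\in W^{1,1}_0(J).\]
Fix a good $s$ with this property. On any open interval where $g^s\ne0$, we may take $\beta=\chi/|g^s|$ for a nonnegative test function $\chi$. Hence $\sigma^s$ agrees a.e. with a nonincreasing function on that interval.

Let $t\in(a,b)$ be the largest minimizer of $f(s,\cdot)$ on $J$. Then $\sigma^s=1$ on a set of positive measure in every right neighborhood of $t$. If $g^s(t)\ne0$, it follows that $\sigma^s=1$ a.e. in a left neighborhood of $t$. Then $f(s,\cdot)$ is strictly increasing there, which contradicts minimality. So $g^s(t)=0$, and by (ii), $f(\cdot,t)$ has derivative zero at $s$. Since $M\le f(\cdot,t)$ with equality at $s$, we have $M'(s)=0$ if this derivative exists. By (i), $M$ is constant on $I$. Because $f>M(s_0)$ near both endpoints of the valley, small additional translations along $e$ do not change the minimum either. Thus the valley is flat.

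For the converse, take any compact rectangle $I\times J\subset U$ and any $\psi\in\mathcal{D}_+(U)$ supported in its interior. Almost every $s$ is good and has the property that $g_2^s\neq0$ a.e. on $\{g^s\ne0\}$. Fix such an $s$, and let $J'$ be a component of $\{t\in\operatorname{int}J\,|\,g^s(t)\ne0\}$.

Suppose that $g_2^s(t_1)<0<g_2^s(t_2)$ for some $t_1<t_2$ in $J'$. Then $((s,t_1),(s,t_2))$ is a valley. It is flat, so $f$ has a local minimizer $(s,t)$ with $t_1<t<t_2$. We must have $g_2^s(t)=0$, since otherwise $f(s,\cdot)$ is strictly monotone near $t$. By (ii), $g_1^s(t)=0$ as well. This contradicts $t\in J'$.

Therefore, there is $t_0$ in the closure of $J'$ such that, a.e. in $J'$, $\sigma^s=1$ to the left of $t_0$ and $\sigma^s=-1$ to the right. As $|g^s|\psi(s,\cdot)$ vanishes at both ends of $J'$,
\[\int_{J'}\sigma^s\,(|g^s|\psi(s,\cdot))'\,dt=2|g^s(t_0)|\psi(s,t_0)\ge0.\]
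Sum over the components, integrate in $s$, and use a partition of unity to obtain (\ref{KIN}). $\blacksquare$

\vspace{12pt}
Let $\phi$ be homogeneous of degree one and smooth away from the origin. For $\psi\in\mathcal{D}_+(U)$, we claim that
\begin{equation}\label{ID}
\int_{\{g\ne0\}}\nabla\phi(g)\cdot\nabla(\rho\psi)\,dx=-\int_{\{g\ne0\}}\psi\rho\tr(D^2\phi(g)Dg)\,dx.
\end{equation}
Take smooth functions $\theta_k$ on $[0,\infty)$ that vanish near $0$, with $0\le\theta_k'\le1$ and $\theta_k'\to1$ on $(0,\infty)$. The chain rule gives
\[\dv\big(\theta_k(\rho)\nabla\phi(g)\big)=\theta_k(\rho)\tr(D^2\phi(g)Dg)+\theta_k'(\rho)\nabla\phi(g)\cdot\nabla\rho.\]
Multiply by $\psi$ and integrate by parts. Since $\nabla\phi(p)$ and $|p|D^2\phi(p)$ are bounded, dominated convergence yields (\ref{ID}).

Assume 2), and apply (\ref{ID}) to the norm $\phi(p)=\sqrt{(p\cdot e)^2+\varepsilon|p|^2}$. The matrix $D^2\phi(g)$ is positive semi-definite and annihilates $g$, so the right-hand side is nonnegative. As $\varepsilon\downarrow0$, $\nabla\phi(p)$ converges boundedly to $\sgn(p\cdot e)e$ for $p\neq0$. Thus (\ref{KIN}) holds for every $e$, and Lemmas 3 and 1 give 1).

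Assume 1). For pairwise non-parallel vectors $e$, the sets $\{g\ne0,\ g\cdot e=0\}$ are disjoint, so they are null for all but countably many $e$. By Lemmas 1 and 3, (\ref{KIN}) holds for a.e. $e$. Integrate it over the unit circle, using
\[\int_{|e|=1}\sgn(p\cdot e)\,e\,de=4p/|p|.\]
We find that the left-hand side of (\ref{ID}) is nonnegative for $\phi(p)=|p|$. For this $\phi$, we have $\rho\tr(D^2\phi(g)Dg)=w^TDg\,w$, where $w$ is a unit vector orthogonal to $g$. So the inequality in 2) holds a.e. on $\{g\ne0\}$. On $\{g=0\}$, we have $Dg=0$ a.e. This settles the case $n=2$.

Now let $n\ge3$. Let $E$ be a two-dimensional subspace, with orthogonal projection $Q$. For a.e. $y\in E^\perp$, the restriction of $f$ to $U\cap(y+E)$ is $W^{1,1}_*$. Its field is $Qg$, whose derivative is $QDg|_E$. If 2) holds, then almost all these restrictions satisfy 2), and hence (b) of Lemma 1. By the continuity of $m$, all of them satisfy (b). As $E$ is arbitrary, 1) follows.

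Conversely, assume 1). By the planar case and Fubini's theorem, for a.e. $x$ we have $w^TDg(x)w\le0$ whenever $w\cdot g(x)=0$ and $w$ lies in a plane spanned by rational vectors. These $w$ are dense in $g(x)^\perp$. This is clear if $g(x)=0$. Otherwise, fix $v\in\mathbb{Q}^n$ with $v\cdot g(x)\ne0$, and use the vectors $u-\frac{u\cdot g(x)}{v\cdot g(x)}v$ with $u\in\mathbb{Q}^n$. Hence 2) holds. $\blacksquare$

\vspace{12pt}
We now return to Banach spaces, assuming neither (\ref{VEC}) nor the absence of critical points.

\head{Theorem 3} Let $U$ be an open and convex subset of a Banach space $X$ with $\dim X\ge2$, and let $f:U\to\R$ be $C^1$. The statements below are equivalent.
\begin{enumerate}[1)]
\item $f$ is componentwise quasi-concave.
\item For all $x\in U$ and all linearly independent $v_1,v_2\in X$, the function $F(s_1,s_2)=f(x+s_1v_1+s_2v_2)$ satisfies $\dv(\nabla F/|\nabla F|)\le0$ in the sense of distributions on the open set $\{\nabla F\ne0\}$.
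\item If $Df(x)\ne0$ and $\langle w,Df(x)\rangle=0$, then
\[\liminf_{t\to0}\frac{f(x+tw)-f(x)}{t^2}\le0.\]
\end{enumerate}
If $f$ is $C^1_*$, they hold exactly when (\ref{H}) holds at each $x$ with $g(x)\ne0$.

\head{Proof} Assume 1). If the lower limit in 3) is positive, then $(x-rw,x+rw)$ is a valley with minimizer $x$ for small $r>0$. It is flat by Lemma 1, so $x$ is a local minimizer, contrary to $Df(x)\ne0$. Thus 1) implies 3).

Assume 3), and let $F$ be a function as in 2). Suppose that $F-G$ has a local minimum at $z$, where $G$ is $C^2$ and $\nabla G(z)\ne0$. Then $\nabla F(z)=\nabla G(z)$, and for $w\in\R^2$ orthogonal to this vector,
\[\frac12w^TD^2G(z)w\le\liminf_{t\to0}\frac{F(z+tw)-F(z)}{t^2}\le0.\]
So every plane section satisfies (d) of Lemma 1, and 1) follows.

Under 1), $F$ is componentwise quasi-concave on each open disc contained in $\{\nabla F\ne0\}$. It has no local minimizer there, and hence no valley. Theorem 1 gives the inequality in 2) on each such disc, which proves 2).

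Assume 2), and let $x$ and $w\ne0$ be as in 3). Take $v_1=w$ and any $v_2$ with $\langle v_2,Df(x)\rangle\ne0$. By Theorem 1, $F$ is quasi-concave on a disc around $0$. Applying the implication from 1) to 3) to $F$ on this disc, we obtain 3) for $f$.

Finally, if $f$ is $C^1_*$ and $\langle w,g(x)\rangle=0$, then
\begin{align*}
f(x+tw)-f(x)&=\int_0^t\lambda(x+\tau w)\langle w,g(x+\tau w)\rangle\,d\tau\\
&=\frac{t^2}{2}\lambda(x)\langle w,Dg(x)w\rangle+o(t^2),
\end{align*}
which proves the last assertion. $\blacksquare$

\vspace{12pt}
The next result turns Theorems 2 and 3 into characterizations of quasi-concavity itself.

\head{Corollary 2} A continuous function $f$ on $U\subset X$ is quasi-concave if and only if it is componentwise quasi-concave and there is no open and convex $V\subset U$ such that $V\setminus\arg\min_Vf$ is disconnected.

\head{Proof} If $f$ is quasi-concave, then the sets $\{f>c\}$ and $V\setminus\arg\min_Vf$ are convex. Conversely, let $f$ be componentwise quasi-concave with a valley $(x,y)$, and put $c=m(x,y)$. Let $V$ be the open $r$-neighborhood of $[x,y]$, with $r$ small. The valley is flat, so $\min_Vf=c$. The points $x,y$ lie in different components of $\{f>c\}$, because the components are convex. Hence $V\setminus\arg\min_Vf=V\cap\{f>c\}$ is disconnected. $\blacksquare$

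\section{Remarks}
If $Df$ never vanishes, then $f$ has no local minimizer, and Theorem 3 with Corollary 2 gives Theorem 1 of Hosoya (2022); the one-dimensional case of that theorem is trivial. Corollary 2 shows that critical points matter only when they contain a set of local minimizers that separates some open convex set. In $\R^n$ and without critical points, the equivalence of 1) and 3) in Theorem 3 is essentially the viscosity criterion of Barron, Goebel and Jensen (2013). For $\lambda\equiv1$ and $n=2$, Theorem 2 is related to the description of the level sets of $W^{2,1}$ functions by Bourgain, Korobkov and Kristensen (2013), which our proof does not use.

Hosoya used the function $f(x_1,x_2)=x_1^4$ to show that the classical test fails when critical points are admitted. It satisfies (\ref{H}) with $g=\nabla f$, but it is not quasi-concave. Theorem 1 applies to it and gives the correct answer: $\nu=(\sgn x_1,0)$, so $\dv\nu$ is twice the length measure on $\{x_1=0\}$. Theorem 1 also applies to functions with kinks. For the Leontief function $\min\{x_1,x_2\}$, $\dv\nu$ is $-\sqrt2$ times the length measure on the diagonal.

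Even for a quasi-concave $C^1$ function without critical points, the field $\nu$ can fail to have bounded variation on every open set. Let
\[h(s,c)=c+s^2+\sum_{k=1}^\infty2^{-k-1}16^{-k}\sin(4^ks)\sin(16^kc).\]
Then $h$ is $C^1$, $1/2\le\partial_ch\le3/2$ and $\partial_s^2h\ge3/2$. So $(s,c)\mapsto(s,h(s,c))$ is a $C^1$ diffeomorphism of $\R^2$, and $f(s,h(s,c))=c$ defines a $C^1$ function with $\partial_2f>0$. It is quasi-concave, since $\{f\ge c\}$ is the epigraph of $h(\cdot,c)$. In the coordinates $(s,c)$, we have $-\nu_1/\nu_2=\partial_sh$. Suppose that $\nu$ has bounded variation on some nonempty open set. Then, for large $j$, the function
\[b(s,c)=\frac12\sum_{k\ge j}8^{-k}\cos(4^ks)\sin(16^kc),\]
which differs from $\partial_sh$ by a smooth function, has bounded variation on a square $S$ of side $2\pi4^{-j}$ with sides parallel to the axes. Integration by parts in $c$ gives
\[\int_Sb(s,c)\cos(4^ks)\sin(16^kc)\,ds\,dc=O(16^{-k}).\]
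By orthogonality, however, this integral equals $8^{-k-1}$ times the area of $S$ for $k\ge j$, a contradiction. In particular, on no open set does $f$ satisfy (\ref{VEC}) with a locally Lipschitz $g$, although Theorem 1 applies to it.

The Sobolev hypotheses cannot be replaced by continuity and bounded variation, with derivatives taken almost everywhere. Let $\kappa$ be the Cantor function and $U=(0,1)\times\R$. The function $x_2+\kappa(x_1)$ has gradient $(0,1)$ a.e., but it is not quasi-concave. So Theorem 1 fails under this weakening of the assumption on $f$. The function $x_2+\int_0^{x_1}\kappa(t)\,dt$ has gradient $g=(\kappa(x_1),1)$, with $Dg=0$ a.e., and its upper level sets are connected but not convex. So Corollary 1 and Theorem 2 fail under this weakening of the assumptions on $\nu$ and $g$.

Some non-degeneracy is also unavoidable in Theorem 1. The $C^2$ function $((|x_1|-1)^+)^3$ is quasi-concave near every point, but not on $\R^n$. Hence no local condition characterizes quasi-concavity among all $C^2$ functions. This is why Theorems 2 and 3 are stated for the componentwise property.

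We close with the two questions posed at the end of Hosoya (2022), which have elementary answers. Say that a matrix $A$ and a vector $b$ have Property N if
\[(-1)^{|L|}\det\begin{pmatrix}A_{LL}&b_L\\b_L^T&0\end{pmatrix}\ge0\]
for every index set $L$ with $|L|\ge2$. By Debreu (1952), if $A$ is symmetric and $b_1\ne0$, this is equivalent to $w^TAw\le0$ for all $w\in b^\perp$. The first question is whether a $C^1_*$ function on $U\subset\R^n$, with $g_1$ nowhere zero, is quasi-concave exactly when $(Dg(x),g(x))$ has Property N for all $x$. The answer is yes. Each level set is locally a graph over $(x_2,\ldots,x_n)$ with partial derivatives $-g_i/g_1$, so it has a $C^2$ parametrization $\gamma$. Differentiating $g(\gamma)\cdot\partial_i\gamma=0$ gives $(\partial_i\gamma)^TDg\,\partial_j\gamma=-g\cdot\partial_i\partial_j\gamma$. Hence $PDgP$ is symmetric, where $P$ is the orthogonal projection onto $g^\perp$. The difference $Dg-PDgP$ has the form $ga^T+dg^T$ for some vectors $a,d$, so row and column operations show that $(Dg,g)$ and $(PDgP,g)$ have the same bordered minors. Debreu's theorem, applied to the latter pair, shows that Property N is equivalent to (\ref{H}).

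The second question is whether concavity of a $C^1_*$ function is equivalent to negative semi-definiteness of $Dg$, and whether negative definiteness implies strict concavity. All these implications fail. The function $e^{-|x|^2}$ is not concave, but it admits $g(x)=-x$. The function $x_1$ is concave, but it admits $g(x)=(e^{x_1},0,\ldots,0)$.

\section*{References}
\begin{description}
\item{[1]} Barron, E. N., Goebel, R. and Jensen, R. R. (2013) ``Quasiconvex Functions and Nonlinear PDEs.'' Transactions of the American Mathematical Society 365, pp.4229-4255.
\item{[2]} Bochard, P. and Ignat, R. (2017) ``Kinetic Formulation of Vortex Vector Fields.'' Analysis \& PDE 10, pp.729-756.
\item{[3]} Bourgain, J., Korobkov, M. V. and Kristensen, J. (2013) ``On the Morse--Sard Property and Level Sets of Sobolev and BV Functions.'' Revista Matem\'atica Iberoamericana 29, pp.1-23.
\item{[4]} Crouzeix, J.-P. (1980) ``On Second Order Conditions for Quasiconvexity.'' Mathematical Programming 18, pp.349-352.
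\item{[5]} Crouzeix, J.-P. and Ferland, J. A. (1982) ``Criteria for Quasi-Convexity and Pseudo-Convexity: Relationships and Comparisons.'' Mathematical Programming 23, pp.193-205.
\item{[6]} Crouzeix, J.-P. and Ferland, J. A. (1996) ``Criteria for Differentiable Generalized Monotone Maps.'' Mathematical Programming 75, pp.399-406.
\item{[7]} Debreu, G. (1952) ``Definite and Semidefinite Quadratic Forms.'' Econometrica 20, pp.295-300.
\item{[8]} Diestel, J. and Uhl, J. J. (1977) Vector Measures. American Mathematical Society, Providence.
\item{[9]} Dudley, R. M. (1977) ``On Second Derivatives of Convex Functions.'' Mathematica Scandinavica 41, pp.159-174.
\item{[10]} Evans, L. C. and Gariepy, R. F. (2015) Measure Theory and Fine Properties of Functions. Revised ed. CRC Press, Boca Raton.
\item{[11]} Harvey, F. R. and Lawson, H. B. (2013) ``The Equivalence of Viscosity and Distributional Subsolutions for Convex Subequations -- A Strong Bellman Principle.'' arXiv:1301.4914.
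\item{[12]} H\"ormander, L. (1994) Notions of Convexity. Birkh\"auser, Boston.
\item{[13]} Hosoya, Y. (2022) ``Differential Characterization of Quasi-Concave Functions without Twice Differentiability.'' arXiv:2209.03989.
\item{[14]} Hosoya, Y. (2026) ``An Equivalence Result on the Order of Differentiability in Frobenius' Theorem.'' arXiv:2512.24218.
\item{[15]} Jabin, P.-E. and Perthame, B. (2001) ``Compactness in Ginzburg--Landau Energy by Kinetic Averaging.'' Communications on Pure and Applied Mathematics 54, pp.1096-1109.
\item{[16]} Jeyakumar, V., Luc, D. T. and Schaible, S. (1998) ``Characterizations of Generalized Monotone Nonsmooth Continuous Maps Using Approximate Jacobians.'' Journal of Convex Analysis 5, pp.119-132.
\item{[17]} Jin, W. and Kohn, R. V. (2000) ``Singular Perturbation and the Energy of Folds.'' Journal of Nonlinear Science 10, pp.355-390.
\item{[18]} Juutinen, P., Lindqvist, P. and Manfredi, J. J. (2001) ``On the Equivalence of Viscosity Solutions and Weak Solutions for a Quasi-Linear Equation.'' SIAM Journal on Mathematical Analysis 33, pp.699-717.
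\item{[19]} Khanh, P. D. and Phat, V. T. (2018) ``On Second-Order Conditions for Quasiconvexity and Pseudoconvexity of $C^{1,1}$-Smooth Functions.'' arXiv:1810.12783.
\item{[20]} Otani, K. (1983) ``A Characterization of Quasi-Concave Functions.'' Journal of Economic Theory 31, pp.194-196.
\end{description}

\end{document}
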